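# Robust Losses of Unrestricted Classifiers Detect Truncated Wasserstein Shift up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Self-Supervised (RSS) training uses out-of-domain unlabeled data through one quantity: the robust loss of a classifier on its own pseudo-labels. A small Wasserstein shift suffices for this quantity to transfer between domains. We ask whether it is also necessary. Consider the zero-one loss, a closed convex feature space in $\mathbb R^d$, and the cost $c=\|\cdot\|^p$ for any norm and any $p\ge1$. Let $\Delta$ be the largest change in the robust loss over all classifiers, at one fixed robustness parameter $\gamma$. Let $\alpha$ be the Wasserstein shift for the truncated cost $\min\{1,\gamma c\}$. We prove that $\alpha\le C_p\,\Delta\log(e/\Delta)$ for every pair of distributions, where $C_p$ depends only on $p$. For Euclidean $\mathbb R^d$ and $1\le p\le2$, the logarithm is necessary in every case except $(p,d)=(2,1)$, where we remove it. For $p=1$, we deduce upper and lower bounds on the uniform out-of-domain generalization gap that match up to a logarithm for every pair of domains.

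## 1 Introduction

Unlabeled data are often collected from a source other than the one on which a classifier will be used. Saberi et al. (2024) proposed RSS training for this situation. Their method lets a classifier label the unlabeled points, and penalizes it when an adversary can cheaply change those labels. They measure the mismatch between the two sources by a Wasserstein distance, and obtain generalization bounds for linear classifiers on Gaussian mixtures. They also run the method with neural networks, and they name weaker conditions on the shift as a direction for future work.

There is a reason to expect that much weaker conditions suffice. Under the zero-one loss, the RSS penalty depends on a point only through its distance to the decision boundary. Distance functions are rigid: they have slope exactly one wherever they are nonzero. The Wasserstein distance, in contrast, tests a pair of distributions against all Kantorovich potentials. This suggests the following question.

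> *Can two domains be far apart in Wasserstein distance while every classifier has nearly the same RSS penalty on both?*

The penalty is bounded, so the transport cost must be truncated for the comparison to be meaningful. After truncation, we show that at most a logarithmic factor of the shift can be hidden, whatever the dimension. We also construct shifts that hide this much.

Section 2 formalizes the question, Section 3 constructs the classifiers that detect a shift, and Section 4 states the results. Section 5 concludes. All proofs are in the appendices.

### 1.1 Prior works

The robust loss used in RSS comes from the dual form of Wasserstein distributionally robust learning (Sinha et al., 2018). Najafi et al. (2019) combined it with self-training. Comparing domains by the largest change in a family of losses is standard in domain adaptation (Mansour et al., 2009; Ben-David et al., 2010), and such quantities are routinely bounded from above by transport distances. For clustering costs, which are also averages of distance functions, this direction appears in Pollard (1982) and Vayer & Gribonval (2023). We study the opposite direction.

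Several works express a transport cost as the *optimal* risk of classifying one distribution against another. Sriperumbudur et al. (2009) use real-valued Lipschitz classifiers, while Bhagoji et al. (2019) and Pydi & Jog (2020) use adversarial risk. There the two distributions are the two classes. Here they are two domains on which the same loss is evaluated.

We know of three kinds of converse inequality that are close to ours.

- The classical comparison between the Prokhorov and bounded-Lipschitz metrics uses truncated distance functions (Dudley, 2002, Chapter 11). It works at a single scale and loses a square root.
- Multiscale bounds on transport (Indyk & Thaper, 2003; Weed & Bach, 2019) use nested partitions. Their test functions are not distance functions, and their guarantees depend on the dimension.
- The quadratic transport cost is controlled by the Zolotarev distance (Rio, 2009; Bołbotowski & Bouchitté, 2025), which tests against all functions with bounded Hessian. Theorem 4.2 shows that the analogous linear bound fails for squared distance functions, truncated as in RSS, when $d\ge2$.

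To our knowledge, neither a nearly linear converse for distance functions nor the necessity of a logarithm was known.

Our proofs borrow two further ideas. Cutting periodically at a random offset is the shifting technique of Hochbaum & Maass (1985). Inserting a regular function between two potentials is in the spirit of Lasry & Lions (1986) and Ilmanen (1993).

### 1.2 Main contributions

(i) Theorem 4.1 bounds the truncated Wasserstein shift by $C_p\Delta\log(e/\Delta)$. It holds for every norm, every $p\ge1$ and every closed convex feature space, with no assumption on the distributions.

(ii) Theorem 4.2 determines the optimal order of such a bound in Euclidean $\mathbb R^d$, for all $d$ and all $1\le p\le2$. This range contains both costs used by Saberi et al. (2024).

(iii) For $p=1$, Corollary 4.3 determines the uniform generalization gap of the out-of-domain penalty up to a logarithm, for every pair of domains and every sample size. Corollary 4.4 gives converses for labeled robust risk and for clustering costs.

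These results concern all classifiers, or any class rich enough to isolate finite sets. We claim no converse for linear classifiers.

### 1.3 Notation and definitions

The feature space $\mathcal X\subseteq\mathbb R^d$ is closed, convex and has more than one point. Fix a norm, an exponent $p\ge1$ and a parameter $\gamma>0$, and let $c(x,z)=\|x-z\|^p$. A classifier is a Borel map $h:\mathcal X\to\{\pm1\}$. Its robust zero-one loss is
$$\phi_\gamma(x,y;h)\triangleq\sup_{z\in\mathcal X}\ \mathbf 1(h(z)\ne y)-\gamma c(x,z).$$
For a cost $c'$, let $\mathcal W_{c'}(P,Q)$ be the infimum of $\mathbb E\,c'(X,X')$ over couplings of $P$ and $Q$. We write $P(f)=\int f\,dP$.

For $A\subseteq\mathcal X$, let $\rho_A(x)=\inf_{a\in A}\|x-a\|$, with $\rho_\emptyset=\infty$. For $s\ge0$, let $A^s=\{x\in\mathcal X:\rho_A(x)\le s\}$. Then
$$\rho_{A\cup B}=\min\{\rho_A,\rho_B\},\qquad \rho_{A^s}=(\rho_A-s)_+, \tag{1}$$
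where the second identity uses convexity of $\mathcal X$. Unless stated otherwise, $C$ and $C_p$ denote positive constants that depend only on $p$ and may change from line to line.

## 2 Problem definition

The population form of the unlabeled term in RSS training is
$$U_P(h)\triangleq\mathbb E_{X\sim P}\,\phi_\gamma(X,h(X);h).$$

**Definition 2.1 (Visible shift and truncated shift).** For distributions $P,Q$ on $\mathcal X$, let
$$\Delta(P,Q)\triangleq\sup_h|U_P(h)-U_Q(h)|,\qquad \alpha(P,Q)\triangleq\mathcal W_{\min\{1,\gamma c\}}(P,Q).$$

Both quantities lie in $[0,1]$. Truncation cannot be avoided, since moving mass $\epsilon$ arbitrarily far changes each penalty by at most $\epsilon$. If $\gamma\operatorname{diam}(\mathcal X)^p\le1$, then $\alpha=\gamma\mathcal W_c$.

Our problem is to bound $\alpha$ in terms of $\Delta$. If the zero-one loss were replaced by arbitrary $[0,1]$-valued functions, Kantorovich duality would immediately give $\alpha\le\Delta$. The difficulty comes from using actual classifiers.

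Multiplying the norm by $\gamma^{1/p}$, we assume in the lemmas and proofs that $\gamma=1$. We put $\mu=P-Q$ and $\psi(t)=\min\{t_+,1\}^p$.

**Lemma 2.2.** *We have $\Delta(P,Q)=\sup_{A\subseteq\mathcal X}|\mu(\psi(\rho_A))|$, and finite sets $A$ suffice. Moreover, $\Delta$ is unchanged if $h$ is restricted to a class that contains, for every finite $A$ and every $s>0$, a classifier with $A\subseteq\{h=1\}\subseteq A^s$.*

ReLU networks of unbounded size form such a class, since they can threshold $\min_{a\in A}\|x-a\|_1$.

## 3 Proposed method: striped classifiers

By Lemma 2.2, we may describe a classifier by a set $A$. We will approximate a Kantorovich potential by a signed combination of the functions $\psi(\rho_A)$, keeping the total weight of the combination small.

Let $q=\lceil p\rceil$, and let $\chi$ be the distribution function of a sum $Y$ of $q$ independent uniform variables on $[0,1]$. Thus $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[q,\infty]$. Put $\delta_0=1/(4q)$.

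**Definition 3.1 (Soft steps and smoothing).** For a set $A$, a scale $\delta>0$ and a continuous $f:\mathcal X\to[0,1]$, define
$$\sigma_{A,\delta}\triangleq\chi(\rho_A/\delta),\qquad T_\delta f\triangleq\int_0^1\sigma_{\{f\le u\},\delta}\,du .$$

The integrand vanishes at $x$ when $u\ge f(x)$. It equals one when $f>u$ throughout the ball of radius $q\delta$ around $x$. Hence
$$\min_{\|z-x\|\le q\delta}f(z)\le T_\delta f(x)\le f(x). \tag{2}$$

The first lemma shows that the losses at a single value of $\gamma$ control soft steps at all finer scales.

**Lemma 3.2.** *(a) If $B\subseteq B'\subseteq B^{1/2}$ and $\delta\le\delta_0$, then $|\mu(\sigma_{B,\delta}-\sigma_{B',\delta})|\le C\delta^{-p}\Delta$.*

*(b) For every $A$, we have $|\mu(\sigma_{A,\delta_0})|\le C\Delta$.*

Treating each level set of $f$ separately would cost $\delta^{-p}\Delta$ at scale $\delta$, which is too much. However, the correction $T_\delta f-T_{2\delta}f$ is a superposition of thin layers, one for each level. Many of these layers can be tested at once with a set made of periodic stripes in the values of $f$. We thicken only the upper edge of each stripe and subtract, so that the lower edges cancel.

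**Lemma 3.3 (Stripes).** *Let $f:\mathcal X\to[0,1]$ be continuous, $\delta\le\delta_0$ and $\omega>0$. There is a Borel function $D:\mathcal X\to[0,4\omega]$ with*
$$|\mu(D)|\le C\omega\delta^{-p}\Delta$$
*and the following property. If $|f(z)-f(x)|<\omega$ whenever $\|z-x\|\le2q\delta$, then $D(x)=T_\delta f(x)-T_{2\delta}f(x)$.*

With $\omega$ of order $\delta^p$, each scale costs only $O(\Delta)$. For $p>1$, potentials may oscillate by much more than $\delta^p$ at scale $\delta$. The next lemma provides a potential that has room for error wherever this happens.

Call bounded continuous functions $(\underline f,\overline f)$ an *admissible pair* if $0\le\overline f\le1$ and $\underline f(x)-\overline f(z)\le\min\{1,\|x-z\|^p\}$ for all $x,z$.

**Lemma 3.4 (A potential with slack).** *For each $M\ge1$ there is $\kappa=\kappa(M,p)\ge1$ with the following property. For every admissible pair, there are continuous functions $f:\mathcal X\to[0,1]$ and $\eta\ge0$ such that, for all $x,z$,*
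$$\underline f+M\eta\le f\le\overline f-M\eta,\qquad |f(z)-f(x)|\le2\eta(x)+2\kappa\|z-x\|^p .$$

## 4 Theoretical guarantees and generalization bounds

Our main result says that Wasserstein closeness is necessary for the penalty to transfer uniformly.

**Theorem 4.1 (Dimension-free converse).** *In the setting of Section 1.3, all distributions $P,Q$ on $\mathcal X$ satisfy*
$$(\Delta/p)^p\ \le\ \alpha\ \le\ C_p\,\Delta\log(e/\Delta),$$
*where the right side is zero when $\Delta=0$. Consequently, $\Delta\ge\alpha/(C_p\log(e/\alpha))$.*

The left inequality is the standard direction, and two nearby point masses in $\mathbb R^d$ show that its exponent is optimal. The next theorem settles the optimality of the right inequality for Euclidean costs with $p\le2$.

**Theorem 4.2 (The largest hidden shift).** *Let $\mathcal X=\mathbb R^d$ with the Euclidean norm, $1\le p\le2$ and $\gamma>0$. As $\epsilon\to0$,*
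$$\sup\{\alpha(P,Q):\Delta(P,Q)\le\epsilon\}=\begin{cases}\Theta(\epsilon)&\text{if }(p,d)=(2,1),\\ \Theta(\epsilon\log(1/\epsilon))&\text{otherwise.}\end{cases}$$
*The constants depend only on $p$, except that the lower bound for $p=2$ may also depend on $d$.*

The examples spread the shift evenly over the scales of a Cantor set. Transport must pay at every scale, whereas near any given point a distance function responds to essentially one scale. For $p=2$, the proof also uses the fact that a distance function on a cube disjoint from $A$ is determined by its boundary values.

We now turn to finite samples. Let $P_0$ be the in-domain marginal, and let $\hat P_1^n$ be the empirical distribution of $n$ independent draws from an out-of-domain marginal $P_1$.

**Corollary 4.3 (Two-sided generalization bound).** *Let $p=1$ and $a_n=\alpha(P_0,P_1)+\mathbb E\,\alpha(P_1,\hat P_1^n)$. For all $P_0$, $P_1$ and $n$,*
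$$\frac{a_n}{C\log(3e/a_n)}\ \le\ \mathbb E\sup_h\big|U_{\hat P_1^n}(h)-U_{P_0}(h)\big|\ \le\ a_n ,$$
*where $C$ is an absolute constant.*

Thus, for unrestricted classifiers, no assumption on the two domains can improve the transport bound on this gap by more than a logarithm.

**Corollary 4.4.** *Let $0<\epsilon\le1/2$.*

*(a) Let $P,Q$ be distributions on $\mathcal X\times\{\pm1\}$ with balanced labels. If $|\mathbb E_P\phi_\gamma(X,y;h)-\mathbb E_Q\phi_\gamma(X,y;h)|\le\epsilon$ for all $h$, then $\alpha(P(\cdot|y),Q(\cdot|y))\le C_p\,\epsilon\log(e/\epsilon)$ for both labels $y$.*

*(b) Let $\mathcal X$ have finite diameter $R$, and let $P,Q$ be distributions on $\mathcal X$. If $|P(\rho_A^p)-Q(\rho_A^p)|\le\epsilon R^p$ for every finite nonempty set of centers $A\subseteq\mathcal X$, then $\mathcal W_c(P,Q)\le C_pR^p\epsilon\log(e/\epsilon)$.*

For $p=1$ and $p=2$, the quantities in (b) are the $k$-median and $k$-means costs. A summary of a distribution that preserves these costs for all $k$ must therefore be close to it in Wasserstein distance, with no loss depending on the dimension.

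## 5 Conclusion

Over unrestricted classifiers, the RSS penalty at one robustness level controls the truncated Wasserstein shift up to a logarithm. For Euclidean costs with $1\le p\le2$, that logarithm is necessary except for the squared cost on the line. A theory that tolerates substantially larger truncated shifts must therefore restrict the classifiers, or avoid uniform transfer of the penalty. We leave open the optimal bound for $p>2$, the role of the dimension in the lower bound for $p=2$, and the size of a network needed to detect a given shift.

## References

- Ben-David, Blitzer, Crammer, Kulesza, Pereira, Vaughan. A theory of learning from different domains. *Machine Learning*, 2010.
- Bhagoji, Cullina, Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.
- Bołbotowski, Bouchitté. Sharp inequalities between Zolotarev and Wasserstein distances in $\mathcal P_2(\mathbb R^d)$. Preprint, 2025.
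- Bronshtein. ε-entropy of convex sets and functions. *Siberian Math. J.*, 1976.
- Dudley. *Real Analysis and Probability*. Cambridge, 2002.
- Hochbaum, Maass. Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM*, 1985.
- Ilmanen. The level-set flow on a manifold. *Proc. Sympos. Pure Math.*, 1993.
- Indyk, Thaper. Fast image retrieval via embeddings. *Workshop on Statistical and Computational Theories of Vision*, 2003.
- Lasry, Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 1986.
- Mansour, Mohri, Rostamizadeh. Domain adaptation: learning bounds and algorithms. *COLT*, 2009.
- Najafi, Maeda, Koyama, Miyato. Robustness to adversarial perturbations in learning from incomplete data. *NeurIPS*, 2019.
- Pollard. Quantization and the method of $k$-means. *IEEE Trans. Inform. Theory*, 1982.
- Pydi, Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.
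- Rio. Upper bounds for minimal distances in the central limit theorem. *Ann. IHP Probab. Stat.*, 2009.
- Saberi, Najafi, Heidari, Movasaghinia, Motahari, Khalaj. Out-of-domain unlabeled data improves generalization. *ICLR*, 2024.
- Sinha, Namkoong, Duchi. Certifying some distributional robustness with principled adversarial training. *ICLR*, 2018.
- Sriperumbudur, Fukumizu, Gretton, Schölkopf, Lanckriet. On integral probability metrics, φ-divergences and binary classification. arXiv:0901.2698, 2009.
- Vayer, Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *JMLR*, 2023.
- Villani. *Optimal Transport: Old and New*. Springer, 2009.
- Wainwright. *High-Dimensional Statistics*. Cambridge, 2019.
- Weed, Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.

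## A Auxiliary results

We use four standard facts.

**Fact A.1 (Kantorovich duality; Villani, 2009, Theorem 5.10).** The shift $\alpha(P,Q)$ is the supremum of $P(\underline f)-Q(\overline f)$ over admissible pairs.

The normalization $0\le\overline f\le1$ loses nothing. Indeed, one may replace $\overline f$ by the transform of $\underline f$, which has oscillation at most one, and add a constant to both functions.

**Fact A.2 (Bronshtein, 1976).** The convex functions on $[0,1]^k$ that are bounded by $B$ and $B$-Lipschitz have sup-norm covering numbers satisfying $\log\mathcal N(z)\le C(k,B)z^{-k/2}$.

**Fact A.3 (Dudley's entropy bound; Wainwright, 2019, Section 5.3).** Say that a random $\xi\in\{\pm1\}^N$ has *variance proxy* $v$ if $\mathbb Ee^{\langle a,\xi\rangle}\le e^{v\|a\|_2^2/2}$ for all $a$. Suppose $v\le2$. In the norm $N^{-1/2}\|\cdot\|_2$, let $T\subset\mathbb R^N$ lie in the centered ball of radius $z_1$ and have covering numbers $\mathcal N(z)$. Then, for $0<z_0\le z_1$ and an absolute constant $C$,
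$$\mathbb E\sup_{a\in T}\frac{|\langle a,\xi\rangle|}N\le Cz_0+\frac C{\sqrt N}\int_{z_0}^{z_1}\sqrt{\log(2\mathcal N(z))}\,dz .$$

**Fact A.4 (Wiener's lemma).** Suppose a measure on $\mathbb R$ is a nonzero point mass at the origin plus an integrable function, and its Fourier transform never vanishes. Then it has a convolution inverse that is a finite measure.

## B Proofs of the lemmas

### Proof of Lemma 2.2

Directly from the definition,
$$\phi_1(x,y;h)=1-\psi(\rho_{\{h\ne y\}}(x)). \tag{3}$$
Let $\partial h$ be the intersection of the closures of the two classes. Every segment joining the two classes meets $\partial h$, so the distance from $x$ to the other class is $\rho_{\partial h}(x)$. Thus $U_P(h)=1-P(\psi(\rho_{\partial h}))$, and $\Delta$ is at most the stated supremum.

Any nonempty $A$ has increasing finite subsets whose union is dense in $A$. Their distance functions converge pointwise to $\rho_A$. By dominated convergence, finite sets suffice.

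Finally, let $A$ be finite and nonempty, and let $A\subseteq\{h=1\}\subseteq A^s$. For small $s$, each $a\in A$ is at distance $2s$ from a point of $\mathcal X\setminus A^s$. Hence $|\rho_{\partial h}-\rho_A|\le3s$ everywhere. Letting $s\to0$ proves the reverse inequality and the last claim. ∎

### Proof of Lemma 3.2

We first show that there is a finite signed measure $\tau$ on $[0,\infty)$, depending only on $p$, with
$$\chi(t)=\int(t-s)_+^p\,d\tau(s).$$
The Irwin–Hall formula is $\chi(t)=\frac1{q!}\sum_{k=0}^q(-1)^k\binom qk(t-k)_+^q$. This proves the claim when $p=q$. When $p<q$, the Beta integral gives the representation with a density proportional to
$$\sum_{k=0}^q(-1)^k\binom qk(s-k)^{q-p-1}\mathbf 1(s>k).$$
This density is locally integrable. It is a $q$-th difference of $s^{q-p-1}$, so it is $O(s^{-p-1})$ at infinity and hence integrable.

If a set $G$ satisfies $\rho_G\le1$ everywhere, then (1) gives $\sigma_{G,\delta}=\delta^{-p}\int\psi(\rho_{G^{s\delta}})\,d\tau(s)$. Therefore
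$$|\mu(\sigma_{G,\delta})|\le C\delta^{-p}\Delta. \tag{4}$$

(a) Let $E=\{\rho_B\ge1\}$. Then (4) applies to both $B\cup E$ and $B'\cup E$. It remains to check that
$$\sigma_{B,\delta}-\sigma_{B',\delta}=\sigma_{B\cup E,\delta}-\sigma_{B'\cup E,\delta}.$$
Adding $E$ to a set replaces its soft step by the minimum of that step and $\sigma_{E,\delta}$. If $\rho_E(x)\ge q\delta$, this changes nothing at $x$. Otherwise $\rho_B(x)\ge3/4$, so $\rho_{B'}(x)\ge1/4\ge q\delta$. Then $\sigma_{B,\delta}(x)=\sigma_{B',\delta}(x)=1$, and both sides vanish.

(b) Let $m(s)=\mu(\sigma_{A^s,\delta_0})$. Two applications of (a) give $|m(s)-m(0)|\le C\Delta$ for $0\le s\le1$. Let $V\in[0,1]$ have distribution function $\psi$ and be independent of $Y$. For every $t$,
$$\mathbb E\,\chi\big((t-V)/\delta_0\big)=\Pr(V+\delta_0Y\le t)=\mathbb E\,\psi(t-\delta_0Y).$$
Substituting $t=\rho_A(x)$ and integrating against $\mu$ gives $|\mathbb E\,m(V)|=|\mathbb E\,\mu(\psi(\rho_{A^{\delta_0Y}}))|\le\Delta$. Hence $|m(0)|\le C\Delta$. ∎

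### Proof of Lemma 3.3

Let $K$ be binomial with parameters $(q,1/2)$, independent of $Y$. Then $2Y$ has the law of $Y+K$, so $\chi(t/2)=\mathbb E\chi(t-K)$. By (1),
$$\sigma_{A,2\delta}=\mathbb E\,\sigma_{A^{K\delta},\delta}. \tag{5}$$

For closed sets $F\subseteq B$, define
$$\Gamma(B,F)=\sigma_{B,\delta}-\mathbb E\,\sigma_{B\cup F^{K\delta},\delta}.$$
This function takes values in $[0,1]$. Since $K\delta\le1/4$, Lemma 3.2(a) gives $|\mu(\Gamma(B,F))|\le C\delta^{-p}\Delta$.

Let $N_x$ be the closed ball in $\mathcal X$ of radius $2q\delta$ around $x$. By (1), the value $\Gamma(B,F)(x)$ depends only on $B\cap N_x$ and $F\cap N_x$, and it is zero if $F\cap N_x=\emptyset$.

A segment from a point with $f>u$ to a point with $f\le u$ meets $\{f=u\}$. Hence $\{f\le u\}^s=\{f\le u\}\cup\{f=u\}^s$, and (5) yields
$$T_\delta f-T_{2\delta}f=\int_{\mathbb R}\Gamma(\{f\le u\},\{f=u\})\,du. \tag{6}$$

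Define the stripes, their upper edges, and $D$ by
$$B_u=f^{-1}\big([u-2\omega,u]+4\omega\mathbb Z\big),\qquad F_u=f^{-1}(u+4\omega\mathbb Z),\qquad D=\int_0^{4\omega}\Gamma(B_u,F_u)\,du .$$
The distances to these sets, and to the sets in (6), are jointly lower semicontinuous in $(u,x)$. The integrands are therefore measurable. The bounds on $D$ and $\mu(D)$ follow from those on $\Gamma$.

Now suppose $|f-f(x)|<\omega$ on $N_x$, and write $u_i=u+4\omega i$. We claim that
$$\Gamma(B_u,F_u)(x)=\sum_{i\in\mathbb Z}\Gamma(\{f\le u_i\},\{f=u_i\})(x).$$
If $f(N_x)$ contains no $u_i$, both sides are zero. If it contains $u_i$, then $f(N_x)\subset(u_i-2\omega,u_i+2\omega)$. Within $N_x$, the sets $B_u$ and $F_u$ then coincide with $\{f\le u_i\}$ and $\{f=u_i\}$, and all other terms vanish. This proves the claim. Integrating over $u\in[0,4\omega)$ and using (6) completes the proof. ∎

### Proof of Lemma 3.4

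Let $(\pi_i)_{i\in\mathbb Z}$ be probabilities proportional to $(1+1/M)^{-|i|}$. Consecutive terms differ by a factor of at most $1+1/M$, so
$$\pi_{k+1}\le2\pi_k,\qquad\sum_{i<k}\pi_i\ge M\pi_k,\qquad\sum_{i>k}\pi_i\ge M\pi_k. \tag{7}$$
Put $\kappa=(\sum_i\pi_i^{1/p})^p$ and $t_i=\kappa^{-1/p}\sum_{k<i}\pi_k^{1/p}\in(0,1)$. Then $\sum_i\pi_i(t_{i+1}-t_i)^{1-p}=\kappa$.

Define
$$v_i(x)=\inf_{z\in\mathcal X}\ \overline f(z)+t_i^{1-p}\|x-z\|^p .$$
Each $v_i$ takes values in $[0,1]$. It is continuous, since only points with $\|x-z\|\le1$ matter. Also $\underline f\le v_{i+1}\le v_i\le\overline f$. Set
$$m_i=v_i-v_{i+1},\qquad f=\sum_i\pi_iv_i,\qquad\eta=\sum_i\pi_im_i .$$
We have $v_i-\underline f\ge\sum_{k\ge i}m_k$ and $\overline f-v_i\ge\sum_{k<i}m_k$. Averaging over $i$ and using (7) gives $f-\underline f\ge M\eta$ and $\overline f-f\ge M\eta$.

Convexity gives $(a+b)^p(t+s)^{1-p}\le a^pt^{1-p}+b^ps^{1-p}$ for $a,b\ge0$ and $s,t>0$. With the triangle inequality, this implies
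$$v_{i+1}(x)\le v_i(z)+(t_{i+1}-t_i)^{1-p}\|x-z\|^p .$$
Multiplying by $\pi_i$ and summing gives $f(x)-\eta(x)\le f(z)+\kappa\|x-z\|^p$. Exchanging $x$ and $z$, multiplying by $\pi_{i+1}$ and summing gives
$$f(z)\le f(x)+\sum_i\pi_{i+1}m_i(x)+2\kappa\|x-z\|^p\le f(x)+2\eta(x)+2\kappa\|x-z\|^p.\qquad∎$$

## C Proofs of the theorems and corollaries

### C.1 Proof of Theorem 4.1

We have $|\psi(\rho_A(x))-\psi(\rho_A(z))|\le p\min\{1,\|x-z\|\}$. Integrating over a coupling and applying Jensen's inequality gives $\Delta\le p\,\alpha^{1/p}$.

For the converse, fix an admissible pair. Take $f,\eta,\kappa$ from Lemma 3.4 with $M=2^{p+4}$, and note that $\eta\le1/M<1$. Fix an integer $J\ge0$, and put
$$\delta_j=2^{-j}\delta_0,\qquad\omega_j=4\kappa\,2^{-jp}.$$
Let $D_j$ be given by Lemma 3.3 for $(f,\delta_j,\omega_j)$, and define
$$g=T_{\delta_0}f+\sum_{j=1}^JD_j .$$
The product $\omega_j\delta_j^{-p}$ depends only on $p$. Lemmas 3.2(b) and 3.3 therefore give
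$$|\mu(g)|\le C(1+J)\Delta. \tag{8}$$

We next compare $g$ with $f$ at a point $x$. Let $k$ be the largest index in $\{0,\dots,J\}$ with $\omega_k>4\eta(x)$. It exists because $\omega_0\ge4$. For $j\le k$ and $\|z-x\|\le2q\delta_j=2^{-j-1}$,
$$|f(z)-f(x)|\le2\eta(x)+2\kappa\,2^{-(j+1)p}<\omega_j .$$
Thus the first $k$ corrections telescope at $x$, and
$$g(x)=T_{\delta_k}f(x)+\sum_{k<j\le J}D_j(x).$$
By (2), the first term lies in $[f(x)-\omega_k,f(x)]$. The sum lies in $[0,4\omega_k]$, since $\sum_{j>k}\omega_j\le\omega_k$. Hence $|g(x)-f(x)|\le4\omega_k$.

If $k<J$, then $4\omega_k=2^{p+2}\omega_{k+1}\le M\eta(x)$. In all cases, $|g-f|\le M\eta+4\omega_J$. Lemma 3.4 now gives $\underline f-4\omega_J\le g\le\overline f+4\omega_J$. By (8),
$$P(\underline f)-Q(\overline f)\le\mu(g)+8\omega_J\le C\big((1+J)\Delta+2^{-J}\big).$$
Take $J=\lceil\log_2(1/\Delta)\rceil$, or let $J\to\infty$ if $\Delta=0$. Fact A.1 gives $\alpha\le C\Delta\log(e/\Delta)$.

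In particular $\alpha\le C\sqrt\Delta$, so $\log(e/\Delta)\le C\log(e/\alpha)$ when $\alpha>0$. Substituting this back proves the last assertion. ∎

### C.2 Proof of Theorem 4.2 when $(p,d)\ne(2,1)$

The upper bound is Theorem 4.1. For the lower bound, a dilation lets us keep the standard Euclidean norm with $\gamma=1$. Let $r=1$ if $p<2$, and $r=d\ge2$ if $p=2$. We work in a coordinate subspace $\mathbb R^r\subseteq\mathbb R^d$. In this proof, constants may depend on $p$ and $r$.

**Step 1: the distributions.** Let $b$ be a multiple of four and $L=2b$. Choose $b$ so that $L^{2-p}\ge4$ if $p<2$, and $L\ge2^{16(d+1)}$ if $p=2$.

Starting from $[0,1]$, give each interval $[a,a+\ell]$ the $b$ children
$$[a+2i\ell/L,\ a+(2i+1)\ell/L],\qquad0\le i<b.$$
Let $\mathcal D_j$ be the set of products of $r$ intervals of generation $j$. These $b^{jr}$ cubes have side $\ell_j=L^{-j}$, and any two of them are at distance at least $\ell_j$. Write $\ell(I)$ for the side of a cube $I$. Let $\nu$ be the probability measure that gives mass $b^{-jr}$ to each cube of $\mathcal D_j$, for every $j$.

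For a cube $I$, define $g_I$ on its children to be $+1,-1,-1,+1$ when the child's first-coordinate index is $0,1,2,3$ modulo four, respectively. Set $g_I=0$ elsewhere, so that $\nu(g_I)=0$. For an integer $k\ge1$ and signs $\xi_I$ chosen below, put
$$H=\sum_{j<k}\ell_j^{-p}\sum_{I\in\mathcal D_j}\xi_Ig_I,\qquad t=L^{-kp},\qquad P=(1+tH)\nu,\qquad Q=\nu .$$
Since $|tH|\le1$ and $\nu(H)=0$, both $P$ and $Q$ are probability measures.

**Step 2: transport pays at every scale.** For $x,z$ in the support of $\nu$,
$$\sum_{j\ge1}\ell_j^p\,\mathbf 1(x,z\text{ lie in different cubes of }\mathcal D_j)\le2\min\{1,\|x-z\|^p\}.$$
Under any coupling, the $j$-th event has probability at least $\frac12\sum_{I\in\mathcal D_j}|\mu(I)|$.

For $I\in\mathcal D_j$ with $1\le j\le k$, only the strict ancestors of $I$ contribute to $\mu(I)$. Thus
$$|\mu(I)|=t\nu(I)\Big|\sum_{i<j}\pm L^{ip}\Big|\ge\tfrac12t\nu(I)L^{(j-1)p}.$$
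Summing over $j$ gives, for every choice of signs,
$$\alpha(P,Q)\ge kt/(8L^p). \tag{9}$$

**Step 3: distance functions away from their zero set.** Put $C_0=(1+\sqrt r)L$. Let $\mathcal F$ be the class of functions $w=\min\{\rho_B,s\}^p$ on $[0,1]^r$, where $1\le s\le C_0$ and $B\subseteq\mathbb R^d$ is at distance at least one from $[0,1]^r$. For signs $\xi$ indexed by $\mathcal D_i$, define
$$Z_i(\xi)=L^{ip}\sup_{w\in\mathcal F}\Big|\sum_{I\in\mathcal D_i}\xi_I\,\nu(wg_I)\Big| .$$

*Claim.* The signs can be chosen so that, for every cube $R$ and every $i\ge0$, the signs of the descendants $i$ generations below $R$ satisfy $Z_i\le C(i+1)^22^{-i}$. Here these descendants are identified with $\mathcal D_i$ by rescaling.

Each $w\in\mathcal F$ is $C$-Lipschitz. The Hessian of $\|x-a\|^p$ has eigenvalues at most $2$ where $\|x-a\|\ge1$. Hence $w-\|x\|^2$ is an infimum of concave functions on the cube, and is concave. It follows that $\partial_1w$ has total variation at most $C$ along every chord of the cube parallel to $e_1$.

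For $I\in\mathcal D_i$, let $a_I(w)=\nu(wg_I)/\nu(I)$. With $v=2\ell_{i+1}e_1$, this is an average of expressions
$$\tfrac14\big[w(x)-w(x+v)-w(x+2v)+w(x+3v)\big].$$
Each is bounded in absolute value by $\ell_i$ times the variation of $\partial_1w$ along the corresponding chord of $I$.

The $b^i$ cubes in a row parallel to $e_1$ are disjoint, and they share the same conditional law of the other coordinates. Thus $\sum_I|a_I(w)|\le C\ell_i$ along each row. With $N=b^{ir}$, we obtain
$$\frac1N\sum_{I\in\mathcal D_i}|a_I(w)|\le C\ell_ib^{-i},\qquad\Big(\frac1N\sum_{I\in\mathcal D_i}a_I(w)^2\Big)^{1/2}\le C\ell_ib^{-i/2}. \tag{10}$$
If $p<2$, the first bound gives $Z_i\le C(2L^{p-2})^i\le C2^{-i}$ for all signs. This proves the claim in that case.

**Step 4: the claim for $p=2$.** Now $r=d$. Let $\rho=\min\{\rho_B,s\}$, with $B$ and $s$ as in Step 3. A segment from the cube to $B$ crosses the boundary of the cube. Together with the Lipschitz property of $\rho$, this gives
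$$\rho(x)=\min\Big\{s,\ \min_{z\in\partial[0,1]^d}\big(\rho(z)+\|x-z\|\big)\Big\},\qquad x\in[0,1]^d .$$
So $s$ and the boundary values determine $\rho$, and the dependence is 1-Lipschitz in the sup norm. Since $1\le\rho\le C_0$, the dependence is $C$-Lipschitz for $w=\rho^2$.

On each of the $2d$ faces, $\|x\|^2-w$ is a bounded Lipschitz convex function of $d-1$ variables. By Fact A.2, the sup-norm entropy of $\mathcal F$ at scale $z$ is at most $Cz^{-(d-1)/2}$.

Let $\xi$ have variance proxy at most two, and write $\ell=\ell_i$, so that $b^{-i}=2^i\ell$. Apply Fact A.3 to the vectors $(a_I(w))_I$, noting that $|a_I(w)-a_I(w')|\le\|w-w'\|_\infty$. By (10), we may take $z_1=C2^{i/2}\ell^{3/2}$. Take $z_0=\ell^{2+1/(4d)}$. For $z\ge z_0$ we have $z^{-(d-1)/4}\le z^{-1/4}z_0^{-(d-2)/4}$, so
$$\begin{aligned}\mathbb EZ_i&\le C\ell^{-2}\Big(z_0+(2^i\ell)^{d/2}z_1^{3/4}z_0^{-(d-2)/4}\Big)\\&\le C\big(\ell^{1/(4d)}+2^{id}\ell^{1/16}\big)\le C_12^{-i}.\end{aligned} \tag{11}$$
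The second inequality holds because the exponent of $\ell$ in the second term is $\frac18-\frac{d-2}{16d}\ge\frac1{16}$. The third uses the choice of $L$.

To obtain the bound below every cube at once, we construct symmetric laws $\mathcal L_i$ on $\{\pm1\}^{\mathcal D_i}$ with variance proxies
$$v_i=\prod_{j=1}^i\big(1-(j+1)^{-2}\big)^{-1}\le2 .$$
Let $\mathcal L_0$ be a uniform sign, for which $Z_0\le C$. Given $\mathcal L_{i-1}$, place independent copies of it in the $b^d$ children of the unit cube. The resulting vector is symmetric and has proxy $v_{i-1}$. Define $\mathcal L_i$ by conditioning it on the event
$$G=\{Z_i\le C_1(i+1)^22^{-i}\}.$$
This event is symmetric. By (11) and Markov's inequality, $\Pr(G)\ge1-(i+1)^{-2}$. Therefore
$$\mathbb E[e^{\langle a,\xi\rangle}\mid G]=1+\mathbb E[\cosh\langle a,\xi\rangle-1\mid G]\le1+\frac{e^{v_{i-1}\|a\|_2^2/2}-1}{\Pr(G)}\le e^{v_i\|a\|_2^2/2}.$$
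The last step uses $\lambda(e^z-1)\le e^{\lambda z}-1$ for $\lambda\ge1$ and $z\ge0$. This completes the induction.

By construction, every vector in the support of $\mathcal L_j$ satisfies the required bound below every cube of generation at most $j$. Choosing one such vector for each generation $j$ proves the claim.

**Step 5: every classifier sees $O(t)$.** Fix a set $A$, and write $\rho=\min\{\rho_A,1\}$ and $w=\rho^p=\psi(\rho_A)$. Call a cube $R$ *clear* if $\rho\ge\ell(R)$ on $R$. Let $\mathcal R$ consist of the maximal cubes among those that are clear or belong to $\mathcal D_k$. These cubes partition the support of $\nu$.

On each $R\in\mathcal R$ we have $\rho\le C_0\ell(R)$. For the unit cube this follows from $\rho\le1$. For any other $R$, it holds because the parent of $R$ is not clear and $\rho$ is 1-Lipschitz.

Split the sum $\nu(wH)=\sum_I\ell(I)^{-p}\xi_I\nu(wg_I)$ into two parts. The cubes that strictly contain a member of $\mathcal R$ contribute, in absolute value, at most
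$$\sum_{R\in\mathcal R}\nu(R)\,C_0^p\ell(R)^p\sum_{I\supsetneq R}\ell(I)^{-p}\le C_0^p .$$
Every other cube in the sum lies in a clear $R\in\mathcal R$. When $R$ is rescaled to the unit cube, $\ell(R)^{-p}w$ becomes a member of $\mathcal F$, with $s=\min\{1/\ell(R),C_0\}$. By the claim, the cubes inside $R$ contribute at most
$$\nu(R)\sum_{i\ge0}C(i+1)^22^{-i}\le C\nu(R).$$
Thus $|\nu(wH)|\le C$ for every $A$, and Lemma 2.2 gives $\Delta(P,Q)\le C_2t$.

Choose the least $k\ge1$ with $C_2L^{-kp}\le\epsilon$. For small $\epsilon$, we have $t=\Theta(\epsilon)$ and $k=\Theta(\log(1/\epsilon))$. Inequality (9) completes the proof. ∎

### C.3 Proof of Theorem 4.2 when $(p,d)=(2,1)$

Moving mass $\epsilon$ of a point mass through distance one gives $\alpha=\epsilon$ and $\Delta\le\epsilon$. It remains to show that $\alpha\le C\Delta$.

For an admissible pair, let $w(x)=\inf_z\overline f(z)+(x-z)^2$. Then $\underline f\le w\le\overline f$, so by Fact A.1 it suffices to bound $\mu(w)$. We have $0\le w\le1$, and $2-w''$ is a nonnegative measure. Testing this measure against translates of a fixed smooth bump shows that $w-w''$ has total variation at most $C$ on every unit interval.

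Let $\beta(x)=(1/2-|x|)_+^2$. The measure $\beta-\beta''$ is a point mass of size two at the origin plus an integrable function. Its Fourier transform is
$$4(1+\zeta^2)\,\frac{\zeta/2-\sin(\zeta/2)}{\zeta^3},$$
which is positive everywhere, with value $1/12$ at zero. By Fact A.4, it has a finite convolution inverse $\tau$. Hence $w=\beta*\lambda$, where $\lambda=\tau*(w-w'')$ has total variation at most $C$ on every unit interval. It follows that
$$|\mu(w)|\le C\sum_{i\in\mathbb Z}\ \max_{s\in[i,i+1]}|\mu(\beta(\cdot-s))| .$$

Choose maximizers $s_i$. Split the indices into four groups according to the parity of $i$ and the sign of $\mu(\beta(\cdot-s_i))$. Within a group, the intervals $(s_i-1/2,s_i+1/2)$ are disjoint. The sum of the corresponding bumps is then $\psi(\rho_A)$, where $A$ is the complement of these intervals. Each group contributes at most $\Delta$, so $|\mu(w)|\le C\Delta$. ∎

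### C.4 Proof of Corollary 4.3

For $p=1$, the shift $\alpha$ is a metric and is convex in each argument. Let $\bar\alpha=\mathbb E\,\alpha(P_0,\hat P_1^n)$ and $\bar\Delta=\mathbb E\,\Delta(P_0,\hat P_1^n)$. Then $\bar\Delta\le\bar\alpha\le a_n$.

Convexity gives $\alpha(P_0,P_1)\le\bar\alpha$. The triangle inequality then gives $\mathbb E\,\alpha(P_1,\hat P_1^n)\le2\bar\alpha$. By Theorem 4.1 and concavity of $z\log(e/z)$,
$$a_n/3\le\bar\alpha\le C\bar\Delta\log(e/\bar\Delta).$$
Inverting this inequality as at the end of Appendix C.1 gives the lower bound. ∎

### C.5 Proof of Corollary 4.4

(a) Fix a label $y$ and a finite set $A$. Let $h=-y$ on $A$ and $h=y$ elsewhere. By (3), the robust loss is $1-\psi(\rho_A)$ on class $y$, and is identically one on class $-y$. Since the labels are balanced, Lemma 2.2 gives $\Delta(P(\cdot|y),Q(\cdot|y))\le2\epsilon$. Apply Theorem 4.1, noting that $z\log(e/z)$ increases on $[0,1]$.

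(b) Take $\gamma=R^{-p}$, so that no truncation occurs. Lemma 2.2 gives $\Delta\le\epsilon$, while $\alpha=R^{-p}\mathcal W_c(P,Q)$. Apply Theorem 4.1. ∎
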